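\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\Reduce}{\textsc{Reduce}}

\title{A Simple Construction of\\ Online Differentially Private Semi-Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

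\begin{abstract}
Cohen et al.\ \cite{Cohen26} showed that a sensitive stream of points can be converted, online and in small space, into a differentially private (DP) stream that is a \emph{semi-coreset} of it at all times. We give a short proof of this theorem in which the only imported results are the Laplace mechanism and its composition. The algorithm merges buffers along a binary tree. At each node it publishes some private points, deletes exactly as many input points, and carries the rest upward. The proof also gives more than the original theorem. For any constant $\xi>0$, the dependence of the additive error on $k$ drops from $k^{2.5}$ (or $k^3$ for pure-DP) to $k^{1+\xi}$, and the semi-coreset guarantee holds for adaptively chosen streams.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} limits how much the output of an algorithm can reveal about any one input record. Clustering is often applied to personal data, so it is a natural task to perform under this constraint.

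In \emph{$(k,p)$-clustering} one seeks $k$ centers that minimize the sum of the $p$th powers of the distances from the data points to their nearest centers. The cases $p=1$ and $p=2$ are $k$-median and $k$-means, and we treat $p\ge1$ as a constant. In the online version, $n$ points of $\R^d$ arrive one at a time, a solution is due after each arrival, and the whole sequence of solutions must be private.

\paragraph{DP Clustering.}
Efficient private constant-factor approximations are known for static data \cite{KS18,GKM20}. The first online algorithms either had a large additive error in terms of $d$ \cite{EMZ23} or were inefficient \cite{DHS24}. Cohen et al.\ \cite{Cohen26} removed both drawbacks with a general reduction. It turns the input into a private insertion-only stream with roughly the same clustering costs on every prefix.

More recently, Andersson et al.\ \cite{AACH26} obtained the near-optimal additive error $\tO(k\sqrt d/\eps)$, even with deletions. Their algorithm uses space linear in the number of points, and its proxy dataset is revised over time rather than only extended. Their main theorem therefore does not imply the reduction of \cite{Cohen26}, and we know of no other proof of that reduction.

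\paragraph{Consistency in Online Clustering.}
A sequence of solutions is \emph{consistent} if it changes few centers in total \cite{LV17}. Without privacy, $\tO(k)$ changes suffice for a constant approximation \cite{FLNS21}. Because the private stream of \cite{Cohen26} is insertion-only, it can be fed to such an algorithm, and the result is both private and consistent.

\subsection{Our Contributions}

We give a simpler proof of the main theorem of \cite{Cohen26}, in a stronger form.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For every constant $\xi\in(0,1]$, there is an online $(\eps,\delta)$-DP algorithm whose output is, with high probability and at all times, a semi-coreset of its input with constant multiplicative error and additive error $\tO(k^{1+\xi}\sqrt d/\eps)$. It takes $\tO(ndk^{1+\xi})$ total time, and its space is polylogarithmic in $n$.
\end{theorem}

The consistent clustering result of \cite{Cohen26} follows by non-private post-processing (Corollary~\ref{cor:consistent} and Table~\ref{tab:compare}).

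The original proof builds a dense ball algorithm from the lattice-based 1-Cluster algorithm of \cite{GKM20}. It calls this algorithm inside a private Meyerson sketch, at times chosen by a continual counter. It then guesses the optimum, boosts the success probability, and weights the centers with further continual counters. Its privacy rests on concurrent and parallel composition for continual mechanisms. Our proof of Theorem~\ref{thm:main} uses none of these components. It has one subroutine, called at fixed times, and that subroutine learns about the data only through counts with Laplace noise.

\begin{table}[h]
\centering
\caption{Online $(\eps,\delta)$-DP clustering with a constant approximation ratio, for constant $\eps$ and up to polylogarithmic factors. Only \cite{AACH26} supports deletions.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
\textbf{Algorithm} & \textbf{Additive Err.} & \textbf{Space} & \textbf{Time}\\
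\midrule
Cohen et al.\ \cite{Cohen26} & $k^{2.5}\sqrt d$ & $(kd)^{O(1)}$ & $ndk^2+(kd)^{O(1)}$\\
Andersson et al.\ \cite{AACH26} & $k\sqrt d$ & $n(kd)^{O(1)}$ & $n(kd)^{O(1)}$\\
This paper (Corollary~\ref{cor:consistent}) & $k^{1+\xi}\sqrt d$ & $(kd)^{O(1)}$ & $ndk^{1+\xi}+(kd)^{O(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Overview}

\paragraph{Publish, Then Delete.}
Suppose we cut the stream into blocks of $m$ points and publish a private summary of each. Every summary has noisy weights and misses some points, and these errors add up over the $n/m$ blocks \cite{EMZ23}. We avoid this by letting the summary decide which points it represents. We publish underestimated weights, and for each published copy of a center we delete exactly one nearby input point. The output thus represents the deleted points with no error in the weights.

The surviving points are carried up a binary tree, in which each node turns at most $2m$ points into at most $m$. A point visits $O(\log n)$ nodes, which bounds its privacy loss. At any moment only $O(m\log n)$ points are waiting, which bounds the additive error.

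\paragraph{Centers via Hashing and Medians.}
A node only needs centers near balls that hold roughly a $1/k$ fraction of its points. A locality-sensitive hash with slightly more than $k$ buckets has a fair chance of producing a bucket that lies mostly near such a ball. The coordinate-wise median of that bucket is a good center, and noisy bisection finds it.

\paragraph{Sources of the Ideas.}
The tree is the merge-and-reduce scheme \cite{BS80,GMMO00}, and trees are used for private clustering in \cite{EMZ23,AACH26}. Removing well-served points and recursing on the others goes back at least to Mettu and Plaxton \cite{MP04}. Kaplan and Stemmer \cite{KS18} do this privately for static data. Finding private centers by hashing is due to Nissim and Stemmer \cite{NS18}; see also \cite{KS18,CJN21}. Our hash is that of Datar et al.\ \cite{DIIM04}, reduced modulo two as in \cite{Bou12}. The robustness of the coordinate-wise median appears in \cite{Nar18}, and noisy bisection is folklore. The dense ball viewpoint and the transport argument come from \cite{Cohen26}, the latter building on \cite{CGKM21}. What we add is the deletion rule, its analysis on the tree, and the observation that these elementary tools suffice.

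\section{Preliminaries}\label{sec:prelim}

We work in the model of \cite{Cohen26}. Let $\cB(u,r)$ be the closed Euclidean ball of radius $r$ around $u$, and let $U=\cB(0,1/2)\subseteq\R^d$. A \emph{stream} is a sequence $X=(x_1,\dots,x_n)$ over $U\cup\{\perp\}$, where $\perp$ means that no point arrives. An online algorithm releases a multiset of points of $U$ after each step, written as points with multiplicities. We write $X_{\le t}$ and $\tX_{\le t}$ for the multisets of all input and all output points up to time $t$.

We assume $n\ge2$, $\eps\in(0,1)$, $\delta\in[0,1/2)$ and $\gamma\in(0,1/2)$. Arithmetic on reals and sampling from standard one-dimensional distributions take unit time. The notation $\tO$ hides factors $\polylog(nd/(\eps\delta\gamma))$. Here and below, $\delta$ is omitted from such logarithms when $\delta=0$.

\subsection{Clustering and Semi-Coresets}

For a multiset $X$, let $\cost_X(C)=\sum_{x\in X}\dist(x,C)^p$, and let $\opt_X$ be its minimum over sets $C\subseteq U$ of $k$ centers.

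\begin{definition}[Semi-Coreset \cite{EMZ23}]\label{def:semi}
We call $\tX$ a \emph{$(\kappa,\eta_1,\eta_2)$-semi-coreset} of $X$ if every set $C\subseteq U$ of $k$ centers satisfies
\[
\tfrac1\kappa\,\cost_X(C)-\eta_1\,\opt_X-\eta_2\;\le\;\cost_{\tX}(C)\;\le\;\kappa\,\cost_X(C)+\eta_2 .
\]
\end{definition}

The two lemmas of this section are standard. Their short proofs are in Appendix~\ref{app:prelim}.

\begin{lemma}[Transport]\label{lem:transport}
Let $\tX\subseteq U$ be obtained from $X\subseteq U$ by discarding at most $b$ points and moving the others. If the $p$th powers of the distances moved sum to $W\le a\cdot\opt_X+b$, then $\tX$ is a $(2^{p-1}(1+a),\,a,\,2^pb)$-semi-coreset of $X$.
\end{lemma}

\subsection{Locality-Sensitive Hashing}

\begin{lemma}[Hashing]\label{lem:hash}
Let $\rho\in(0,1/2)$, $A=4/\rho^2$ and $r>0$, and let $B$ be a power of two. There is a random map $h:\R^d\to[B]$, which can be sampled and evaluated in time $O(d\log B)$, such that
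\[
\Pr[h(x)=h(y)]\ge B^{-\rho}\ \text{ if }\|x-y\|\le r,\qquad
\Pr[h(x)=h(y)]\le B^{\rho-1}\ \text{ if }\|x-y\|>Ar .
\]
\end{lemma}

\subsection{DP and the Laplace Mechanism}

We prove privacy in the adaptive model. An adversary chooses each $x_t$ after seeing the earlier outputs. At one step $t^*$ of its choice it instead names a pair $(x^0,x^1)$, one of which is $\perp$, and in world $b\in\{0,1\}$ the algorithm receives $x^b$. The algorithm is \emph{$(\eps,\delta)$-DP} if the adversary's views in the two worlds are always \emph{$(\eps,\delta)$-indistinguishable}. This means that the probability of any event in either world is at most $e^\eps$ times its probability in the other, plus $\delta$.

\begin{theorem}[Laplace Mechanism and Composition \cite{DMNS06,DRV10}]\label{thm:laplace}
Suppose that in each of at most $Q$ rounds an adversary adaptively names vectors $v^0,v^1$ with $\|v^0-v^1\|_1\le2$. In world $b$ it receives $v^b$ with independent Laplace noise of scale $2/\eps_0$ added to each entry. Then its two views are $(Q\eps_0,0)$-indistinguishable. For every $\delta>0$, they are also $\bigl(\eps_0\sqrt{2Q\ln(1/\delta)}+Q\eps_0(e^{\eps_0}-1),\,\delta\bigr)$-indistinguishable.
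\end{theorem}

\section{Private Semi-Coreset Construction}

\begin{theorem}[DP Online Semi-Coreset]\label{thm:main}
Fix a constant $\xi\in(0,1]$. There is an online $(\eps,\delta)$-DP algorithm such that, with probability at least $1-\gamma$, the output $\tX_{\le t}$ is an $(O(1),O(1),\beta)$-semi-coreset of $X_{\le t}$ for all $t\in[n]$, where
\begin{itemize}
\item $\beta=\tO(d\,k^{1+\xi}/\eps)$ for pure-DP ($\delta=0$);
\item $\beta=\tO(\sqrt d\,k^{1+\xi}/\eps)$ for approximate-DP ($\delta>0$).
\end{itemize}
This holds even if the stream is chosen adaptively. The algorithm always takes total time $ndk^{1+\xi}\log(1/\gamma)\cdot\polylog(nd)$ and space $O(d\beta)$.
\end{theorem}

The main theorem of \cite{Cohen26} has $k^3$ and $k^{2.5}$, respectively, in place of $k^{1+\xi}$. It has time $\tO(ndk^2\log(1/\gamma))+\Lambda^{O(1)}$ and space $\Lambda^{O(1)}$, where $\Lambda=kd\log(n/(\gamma\delta))/\eps$. It is therefore implied by the case $\xi=1$.

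We may assume $k\le n$, since otherwise the empty output suffices.

\subsection{The Algorithm}

Let $\rho=\xi/6$ and $A=4/\rho^2$. The other parameters are defined in the following order.
\begin{align*}
L&=\lceil\log_2(nd)\rceil+1 &&\text{(levels, scales and bisection steps)}\\
B&=\text{least power of two with }B^{1-2\rho}\ge128kL &&\text{(buckets per hash)}\\
T&=\lceil4B^\rho\ln(2n^2L/\gamma)\rceil &&\text{(hashes per scale)}\\
K&=LTB &&\text{(candidate centers per call)}\\
Q&=2L^3Td &&\text{(queries that one point can affect)}\\
\eps_0&=\eps/Q\ \text{ if }\delta=0,\quad \eps/\sqrt{8Q\ln(1/\delta)}\ \text{ otherwise} &&\text{(privacy per query)}\\
\Delta&=(2/\eps_0)\ln(4nKdL/\gamma) &&\text{(bound on the noise)}\\
s&=\lceil3\Delta K/k\rceil,\qquad m=4Lks &&\text{(density threshold, buffer size)}
\end{align*}
Note that $\Delta\ge1$ and $s\ge16\Delta B^\rho$. The \emph{scales} are the $L$ numbers $1,\frac12,\dots,2^{1-L}$. To \emph{query} a vector means to add independent Laplace noise of scale $2/\eps_0$ to each entry. Input points are tagged with their arrival times, so that buffers are sets.

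\paragraph{The Tree.}
The points that arrive in each block of $m$ consecutive time steps form a buffer of level $0$ when the block ends. Whenever two buffers $S_1,S_2$ have the same level $\ell$, we replace them by the buffer $\Reduce(S_1\cup S_2)$ of level $\ell+1$ (Algorithm~\ref{alg:reduce}). The output stream consists of the points that these calls publish.

The schedule of calls does not depend on the data. A buffer of level $\ell$ holds at most $m$ points and spans $2^\ell m$ time steps, so $\ell<L$. Hence there are at most $n/m$ calls, each time step lies in the span of at most $L$ calls, and at most $(L+1)m$ points are stored at the end of any step.

\begin{algorithm}[h]
\caption{$\Reduce(S)$, where $|S|\le2m$}\label{alg:reduce}
\begin{algorithmic}[1]
\STATE For each scale $r$, draw $T$ fresh hashes from Lemma~\ref{lem:hash}. Each one splits $S$ into $B$ buckets.
\STATE Let $Y$ be the list of the noisy medians (defined below) of all $K$ buckets, empty or not.
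\STATE Assign each $x\in S$ to its nearest $y\in Y$, breaking ties by position in $Y$. Order $S$ by increasing $\dist(x,Y)$, breaking ties by arrival time.\label{line:order}
\STATE Let $P$ be $S$ without its last $m/2$ points ($P=\emptyset$ if $|S|\le m/2$).\label{line:hold}
\STATE Query $(n_y)_{y\in Y}$, where $n_y$ counts the points of $P$ assigned to $y$. Call the answer $(\tilde n_y)_{y\in Y}$.\label{line:count}
\FOR{$y\in Y$}
\STATE \textbf{Publish} $w_y=\max\{0,\lfloor\tilde n_y-\Delta\rfloor\}$ copies of $y$.
\STATE \textbf{Delete} the first $w_y$ points of $S$ assigned to $y$ (all of them, if there are fewer).\label{line:delete}
\ENDFOR
\STATE Return the first $m$ surviving points (all of them, if there are fewer).\label{line:cap}
\end{algorithmic}
\end{algorithm}

\paragraph{Noisy Medians.}
For a bucket $G$ and a coordinate $j$, start from $[a_j,b_j]=[-\frac12,\frac12]$ and repeat the following $L$ times. Put $\mu=(a_j+b_j)/2$ and query
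\[
|\{x\in G:x[j]\le\mu\}|-|\{x\in G:x[j]>\mu\}| .
\]
Set $b_j\gets\mu$ if the answer is nonnegative, and $a_j\gets\mu$ otherwise. The \emph{noisy median} of $G$ is the projection of the final point $(a_1,\dots,a_d)$ onto $U$.

The $B$ buckets of one hash are processed in lockstep. Each step is then a single query with $B$ entries, and each point contributes $\pm1$ to exactly one entry. A call to \Reduce{} thus makes $LT\cdot dL+1\le Q/L$ queries and draws at most $2KdL$ noise values.

\subsection{Privacy}

Call two sets \emph{close} if each is obtained from a common set $I$ by adding at most one element.

\begin{lemma}[Stability]\label{lem:stable}
Fix a total order on all possible elements, and fix a set $V$. Each of the following operations maps close sets to close sets:
(i) delete the first element that lies in $V$, if there is one;
(ii) keep only the first $m$ elements.
\end{lemma}

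\begin{proof}
(i) Let $f$ be the operation. It suffices to show that $f(I\cup\{x\})$ is $f(I)$ plus at most one element. If $x$ is the element deleted, then $f(I\cup\{x\})=I$. Otherwise $f(I\cup\{x\})=f(I)\cup\{x\}$.

(ii) If $|I|<m$, neither set changes. Otherwise both results have $m$ elements and contain the first $m-1$ elements of $I$.
\end{proof}

\begin{lemma}[Privacy]\label{lem:privacy}
The algorithm is $(\eps,\delta)$-DP.
\end{lemma}

\begin{proof}
We reveal to the adversary the \emph{transcript} of all hashes and query answers, which determines the output. From the transcript so far and its own choices, the adversary can compute the buffers and the next query vector in both worlds. We compare the two worlds given the same transcript.

Suppose that a call has close inputs. The list $Y$, the weights $w_y$, and the assignment rule and order of line~\ref{line:order} are the same in both worlds. Line~\ref{line:hold} repeats operation (i) with the order reversed, line~\ref{line:delete} repeats operation (i), and line~\ref{line:cap} is operation (ii). So the sets $P$ are close, and so are the returned buffers. Every query vector is a sum, over $S$ or over $P$, in which each point contributes a vector of $\ell_1$-norm one. Its values in the two worlds are therefore within $\ell_1$-distance $2$.

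By induction on the level, calls whose span avoids $t^*$ have identical inputs, and the at most $L$ other calls have close inputs. Hence at most $Q$ query vectors differ between the worlds. The adversary can simulate all other queries, and the hashes, by itself. So Theorem~\ref{thm:laplace} applies. For $\delta=0$ it gives $Q\eps_0=\eps$. For $\delta>0$ it gives at most $\eps/2+2Q\eps_0^2\le\eps$.
\end{proof}

\subsection{Dense Balls via Hashing and Medians}

\begin{lemma}[Median]\label{lem:median}
Suppose that all noise values are at most $\Delta$ in absolute value. Let $G$ be a bucket with $|G|\ge4\Delta$, of which at most $|G|/8$ points lie outside $\cB(u,r)$, where $u\in U$. Then the noisy median of $G$ is within distance $2r+1/n$ of $u$.
\end{lemma}

\begin{proof}
Throughout the bisection, at least $(|G|-\Delta)/2\ge3|G|/8$ points of $G$ have $x[j]\le b_j$. The same bound holds for $x[j]\ge a_j$. Hence at least $|G|/4$ points of $G\cap\cB(u,r)$ satisfy $|x[j]-u[j]|\ge\dist(u[j],[a_j,b_j])$. Summing squares over $j$ gives
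\[
\frac{|G|}4\sum_{j=1}^d\dist(u[j],[a_j,b_j])^2\le\sum_{x\in G\cap\cB(u,r)}\|x-u\|^2\le|G|\,r^2 .
\]
So $u$ is within $2r$ of the final box $\prod_j[a_j,b_j]$, whose diameter is $\sqrt d\,2^{-L}\le1/n$. Projecting onto $U$ does not increase the distance to $u$.
\end{proof}

\begin{lemma}[Coverage]\label{lem:cover}
With probability at least $1-\gamma$, even for an adaptive stream, both of the following hold.
\begin{itemize}
\item[(a)] All noise values are at most $\Delta$ in absolute value.
\item[(b)] In every call, $\dist(x,Y)\le2Ar+1/n$ for each $x\in S$ and each scale $r$ with $|S\cap\cB(x,r)|\ge s$.
\end{itemize}
\end{lemma}

\begin{proof}
There are at most $2nKdL$ noise values. Each exceeds $\Delta$ in absolute value with probability $\gamma/(4nKdL)$, so (a) fails with probability at most $\gamma/2$.

Condition on everything before a given call, which fixes $S$. Take $x$ and $r$ as in (b), and fix $s$ points of $S\cap\cB(x,r)$. For one hash of scale $r$, let $N$ be the number of these points in the bucket of $x$. Let $F$ be the number of points of that bucket outside $\cB(x,Ar)$. Since $|S|\le8Lks$, Lemma~\ref{lem:hash} and the choice of $B$ give
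\[
\E[N-8F]\ge sB^{-\rho}-64Lks\,B^{\rho-1}\ge sB^{-\rho}/2 .
\]
As $N-8F\le s$ always, with probability at least $B^{-\rho}/4$ we have $N-8F\ge sB^{-\rho}/4\ge4\Delta$. In that case the bucket has at least $4\Delta$ points, and at most an eighth of them lie outside $\cB(x,Ar)$. If (a) holds, Lemma~\ref{lem:median} then gives $\dist(x,Y)\le2Ar+1/n$.

The probability that none of the $T$ hashes produces such a bucket is at most $e^{-TB^{-\rho}/4}\le\gamma/(2n^2L)$. A union bound over at most $n$ calls, and at most $nL$ pairs $(x,r)$ per call, finishes the proof.
\end{proof}

\subsection{Semi-Coreset Guarantee}

The rest of the analysis is deterministic.

\begin{lemma}[One Call]\label{lem:call}
Assume (a) and (b) of Lemma~\ref{lem:cover}. Let $C$ be any set of $k$ centers and put $\omega(x)=(8A)^p(\dist(x,C)+1/n)^p$. Consider a call with input $S$, and let $D$ be the set deleted on line~\ref{line:delete}. Then the call returns all of $S\setminus D$, it publishes exactly one copy of the assigned candidate for each $x\in D$, and
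\begin{equation}\label{eq:call}
\sum_{x\in D}\dist(x,Y)^p\le\sum_{x\in D}\omega(x)+\frac1L\sum_{x\in S}\omega(x).
\end{equation}
\end{lemma}

\begin{proof}
By (a), $n_y-3\Delta\le w_y\le n_y$. Since $P$ is an initial segment of $S$, exactly $w_y$ points are deleted for each $y$, and $D\subseteq P$. At most $m/2+3\Delta K\le m/2+ks\le m$ points survive, so line~\ref{line:cap} drops none of them.

Partition $S$ according to the nearest center of $C$. In each part, call the $s$ points nearest to the center \emph{inner} (all of them, if there are fewer), and call the others \emph{outer}. There are at most $ks$ inner points.

Let $x$ be outer. The $s$ inner points of its part lie within distance $\min\{1,2\dist(x,C)\}$ of $x$. The least scale $r$ that is at least this distance satisfies $r\le4\dist(x,C)+1/n$. So (b) gives
\begin{equation}\label{eq:outer}
\dist(x,Y)^p\le\omega(x)\qquad\text{for every outer point }x .
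\end{equation}
Thus the first sum on the right of \eqref{eq:call} pays for the outer points of $D$.

Now let $x\in D$ be inner. Then $P\neq\emptyset$, so $S\setminus P$ has $m/2=2Lks$ points, and at least $Lks$ of them are outer. Each of these is at least as far from $Y$ as $x$ is. Averaging \eqref{eq:outer} over them gives $\dist(x,Y)^p\le\frac1{Lks}\sum_{x'\in S}\omega(x')$. Thus the second term of \eqref{eq:call} pays for the at most $ks$ inner points of $D$.
\end{proof}

\subsection{Putting Things Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:privacy}.

\emph{Accuracy.} Assume (a) and (b) of Lemma~\ref{lem:cover}. Fix $t$, and let $C$ be optimal for $X_{\le t}$. By Lemma~\ref{lem:call}, $\tX_{\le t}$ is obtained from $X_{\le t}$ by discarding the at most $(L+1)m$ stored points and moving each deleted point to its candidate. Sum \eqref{eq:call} over the calls made so far. A point is deleted at most once and takes part in at most $L$ calls, so the total movement is
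\[
W\le2\sum_{x\in X_{\le t}}\omega(x)=O(\opt_{X_{\le t}}+1).
\]
By Lemma~\ref{lem:transport}, $\tX_{\le t}$ is an $(O(1),O(1),\beta)$-semi-coreset of $X_{\le t}$ with $\beta=\Theta(Lm)=O(L^2\Delta K)$.

We have $K=\tO(B^{1+\rho})$. Also, $\Delta=\tO(dB^\rho/\eps)$ for pure-DP and $\Delta=\tO(\sqrt d\,B^\rho/\eps)$ for approximate-DP. Since $\frac{1+2\rho}{1-2\rho}\le1+6\rho=1+\xi$, we get $B^{1+2\rho}=O((kL)^{1+\xi})$. This gives the stated values of $\beta$.

\emph{Efficiency.} In one call, hashing takes time $O(LT\cdot md\log B)$, bisection takes $O(LT\cdot dL(m+B))$, and the remaining lines take $O(mKd+mL)$. As $L\le B\le K\le m$, each of these is $O(mKd)$. There are at most $n/m$ calls, so the total time is $O(ndK)$, where $K\le k^{1+\xi}\log(1/\gamma)\cdot\polylog(nd)$. The space is $O(Lmd)=O(d\beta)$.
\end{proof}

\section{From DP Semi-Coreset to DP Consistent Clustering}\label{sec:consistent}

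A sequence $C_1,\dots,C_n$ of solutions is \emph{$q$-consistent} if $\sum_t|C_t\setminus C_{t-1}|\le q$, where $C_0=\emptyset$. For this application only, we use the same non-private algorithm as \cite{Cohen26}.\footnote{Theorem 3.1 of \cite{FLNS21} is stated for $p=1$, and the extension to constant $p$ is noted in their introduction. The resource bounds are those that \cite{Cohen26} attribute to this algorithm.}

\begin{theorem}[\cite{FLNS21}]\label{thm:flns}
For streams of at most $n$ points in a metric of aspect ratio $\Phi$, there is a $(k\cdot\polylog(n\Phi))$-consistent online $(k,p)$-clustering algorithm that, with high probability, maintains an $O(1)$-approximation at all times. Apart from reading the stream, its time and space are polynomial in the number of distinct points, in $\log(n\Phi)$, and in the cost of computing a distance.
\end{theorem}

Our private stream may contain many distinct points. Since it is already private, we can thin it out with an ordinary Meyerson-type sketch \cite{Mey01}. Appendix~\ref{app:thin} proves the version we need.

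\begin{lemma}[Non-Private Thinning]\label{lem:thin}
Let $M=4kL+\lceil8\ln(n/\gamma)\rceil$. There is an online algorithm that replaces each point $z_i$ of a fixed sequence $Z$ of at most $n$ points of $U$ by a point $z_i'\in U$. It uses $O(ML)$ distinct points, $O(MLd)$ space, and $O(MLd)$ time per point. With probability at least $1-\gamma$, we have $\sum_{i\le t}\|z_i-z_i'\|^p=O(\opt_{Z_{\le t}}+M)$ for all $t$.
\end{lemma}

\begin{corollary}\label{cor:consistent}
There is an $(\eps,\delta)$-DP, $(k\cdot\polylog(nd))$-consistent online $(k,p)$-clustering algorithm such that, for every fixed stream, with high probability,
\[
\cost_{X_{\le t}}(C_t)=O(\opt_{X_{\le t}}+\beta)\qquad\text{for all }t\in[n].
\]
Here $\beta$ is as in Theorem~\ref{thm:main} with $\gamma=n^{-2}$. The algorithm takes time $\tO(ndk^{1+\xi})+\Lambda^{O(1)}$ and space $\Lambda^{O(1)}$, where $\Lambda=kd\log(n/\delta)/\eps$.
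\end{corollary}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:main} and keep its first $n$ output points. On the event of Lemma~\ref{lem:cover}, these are all of them. Thin this stream by Lemma~\ref{lem:thin}, using independent randomness. Round every coordinate toward zero to a multiple of $1/(nd)$, which moves each point by at most $1/n$. The result has aspect ratio at most $nd$ and $k\cdot\polylog(nd)$ distinct points, and we feed it to Theorem~\ref{thm:flns}. Privacy holds by post-processing, and the consistency, time and space bounds follow.

By Theorem~\ref{thm:main} and Lemma~\ref{lem:transport}, with high probability each of the three derived streams is at all times an $(O(1),O(1),O(\beta))$-semi-coreset of the one before it. Whenever $Z'$ is such a semi-coreset of $Z$, Definition~\ref{def:semi} gives
\[
\opt_{Z'}=O(\opt_Z+\beta)\qquad\text{and}\qquad\cost_Z(C)=O(\cost_{Z'}(C)+\opt_Z+\beta).
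\]
So $\cost_{Z'}(C)=O(\opt_{Z'}+\beta)$ implies $\cost_Z(C)=O(\opt_Z+\beta)$. Applying this three times proves the claim.
\end{proof}

\section{Conclusion and Open Questions}

Noisy counts suffice to build an online private semi-coreset, provided that the points a summary does not account for are kept for a later summary. Two questions remain about this approach.
\begin{itemize}
\item \textbf{Error Dependency on $k$:} Our multiplicative constants grow as $\xi\to0$. Can the factor $k^\xi$ be removed, matching the error of \cite{AACH26}, while keeping time $\tO(ndk)$ and small space?
\item \textbf{Adaptive Streams:} Theorem~\ref{thm:main} is accurate on adaptive streams, but the two randomized non-private steps in Corollary~\ref{cor:consistent} are analyzed only for fixed streams. Does the corollary extend as well?
\end{itemize}

\appendix

\section{Missing Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

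\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Each discarded point costs at most $1$. The triangle inequality and $(u+v)^p\le2^{p-1}(u^p+v^p)$ therefore give
\[
\cost_{\tX}(C)\le2^{p-1}(\cost_X(C)+W),\qquad
\cost_X(C)\le2^{p-1}(\cost_{\tX}(C)+W)+b .
\]
Since $\opt_X\le\cost_X(C)$, the first inequality yields $\cost_{\tX}(C)\le2^{p-1}(1+a)\cost_X(C)+2^{p-1}b$. The second yields $\cost_{\tX}(C)\ge2^{1-p}\cost_X(C)-a\cdot\opt_X-2b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Let $h(x)$ consist of $\log_2B$ independent bits of the form $\lfloor\frac{\rho}{2r}\langle g,x\rangle+u\rfloor\bmod2$, where $g\sim\mathcal N(0,I_d)$ and $u$ is uniform in $[0,1)$. Let $\pi$ be the probability that one such bit agrees on $x$ and $y$. It suffices to show $\pi\ge2^{-\rho}$ in the first case and $\pi\le2^{\rho-1}$ in the second.

The variable $z=\frac\rho{2r}\langle g,x-y\rangle$ is a centered Gaussian with standard deviation $\sigma=\frac\rho{2r}\|x-y\|$. Given $g$, the two floors differ by $\lfloor z\rfloor+1$ with probability $z-\lfloor z\rfloor$, and by $\lfloor z\rfloor$ otherwise. So the bits differ with probability $\psi(z):=\dist(z,2\mathbb Z)\in[0,1]$, and $\pi=1-\E\psi(z)$.

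If $\|x-y\|\le r$, then $\pi\ge1-\E|z|\ge1-\sigma\ge1-\rho/2\ge2^{-\rho}$.

If $\|x-y\|>Ar$, then $\sigma>2/\rho$. The total variation distance between $z$ and $z+1$ is $\Pr[|z|\le\frac12]\le1/\sigma$. Since $\psi(z+1)=1-\psi(z)$, we get $\pi=\E\psi(z+1)\le\E\psi(z)+\rho/2=1-\pi+\rho/2$. Hence $\pi\le(1+\rho/2)/2\le2^{\rho-1}$.
\end{proof}

\section{Missing Proof from Section~\ref{sec:consistent}}\label{app:thin}

The following is a variant of Meyerson's sketch \cite{Mey01} with a growing price, as in \cite{LSS16}. A similar halving argument appears in \cite{CGMS26}.

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Maintain a set $R$, initially $\{0\}$. Let $z_i'$ be the point of $R$ nearest to $z_i$, and call $\|z_i-z_i'\|^p\le1$ the \emph{charge} of $z_i$. Epoch $j=0,1,\dots$ ends as soon as its charges total at least $f_j=2^{j/M}$. At that moment, add to $R$ one point of the epoch, drawn with probability proportional to its charge by reservoir sampling. A completed epoch has $f_j\le n$, so $|R|=O(ML)$. This gives the resource bounds.

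Fix $t$ and an optimal solution $C$ for $Z_{\le t}$. Call $z_i$ \emph{overcharged} if $\|z_i-z_i'\|>3\dist(z_i,C)+1/n$. In that case the center $c\in C$ nearest to $z_i$ has $\dist(c,R)>2\|z_i-c\|+1/n$. So adding $z_i$ to $R$ at least halves $\dist(c,R)$, which was more than $1/n$. Hence at most $kL\le M/4$ overcharged points are added.

Call an epoch completed by time $t$ \emph{wasteful} if overcharged points carry at least half of its charge. Given the earlier draws, a wasteful epoch adds an overcharged point with probability at least $1/2$. The probability that there are $M$ or more wasteful epochs is thus at most $\Pr[\mathrm{Bin}(M,\frac12)\le M/4]\le e^{-M/8}\le\gamma/n$. Assume that there are fewer. The other completed epochs have total charge
\[
W_0\le2\sum_{i\le t}\bigl(3\dist(z_i,C)+1/n\bigr)^p=O(\opt_{Z_{\le t}}+1).
\]
If $J$ epochs have been completed, the total charge so far is at most $\sum_{j=0}^J2f_j\le4Mf_J$. For $J<2M$, this is at most $16M$. Otherwise, at least $M$ of the last $2M$ completed epochs are not wasteful, and each has charge at least $f_J/4$. Then $4Mf_J\le16W_0$. A union bound over $t$ completes the proof.
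\end{proof}

\end{document}
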